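# Sharp Bounds on the Bias of the Biased Newton Direction for Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The biased Newton direction of Echebest, Guardarucci, Scolnik and Vacchino is built from chords of one level set, and equals Newton's direction for convex quadratics. We determine the size of its bias for self-concordant functions with compact level sets, when the chords are computed exactly. For a sufficiently small Newton decrement $\lambda$, the worst-case distance between the two directions in the Hessian norm has order $\beta\lambda^2$. Here $\beta$ is an explicit function of the dimension $n$ and the condition number $\kappa$ of the Hessian. It has order $\sqrt n$ when $\kappa$ is unrestricted, and $\log^{3/2}(2\kappa)$ when $n$ is unrestricted. Although the method is not affine invariant, its undamped steps reduce any initial gap $\Delta$ to $\epsilon$ in $O(\beta^2\Delta)+\log_2\log_2(1/\epsilon)$ iterations. If the scaling of the gradients is omitted from the construction, the sharp order of $\beta$ drops to $\log(2\min\{n,\kappa\})$.

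**Keywords:** level sets, self-concordant functions, conjugate directions, discretization methods.

## 1 Introduction

Consider the problem $\min_{x\in\Omega}f(x)$, where $\Omega\subset\mathbb R^n$ is open and convex. Echebest, Guardarucci, Scolnik and Vacchino [3] obtain a descent direction by following at most $n$ chords of the current level set. Each chord is orthogonal to the differences of the suitably scaled gradients found before it. The direction $d$ leads to the midpoint of the first and last points. For strictly convex quadratics it is Newton's direction $d_N$, in agreement with the cutting plane interpretation of Gaudioso and Monaco [5].

This paper asks how large the bias $d-d_N$ is for other functions. In particular, can a bad choice of coordinates make it arbitrarily large? The construction uses Euclidean projections, so it is not affine invariant, and its difference steps can be as long as the level set is wide. The proof of quadratic convergence in [3] passes through a factor $\mu^{-(n-1)}$, where $\mu<1$ deteriorates with the conditioning (Lemma B.4 there).

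We answer the question for self-concordant functions with compact level sets, assuming exact chords. Let $\lambda$ be the Newton decrement and let $\kappa$ bound the condition number of the Hessian. Put $\Lambda=\log_2(2\kappa)$ and $m=\min\{n,\Lambda\}$. For small $\lambda$, the worst-case bias in the Hessian norm has order $\beta\lambda^2$, with $\beta$ as follows.

| Gradients | $\beta$ | $\kappa$ unrestricted | $n$ unrestricted |
|---|---|---|---|
| scaled, as in [3] | $\sqrt m\,\min\{\Lambda,\log_2(2n/m)\}$ | $\sqrt n$ | $\Lambda^{3/2}$ |
| plain (not scaled) | $\min\{\Lambda,\log_2(2n)\}$ | $\log_2(2n)$ | $\Lambda$ |

The same number governs the global behavior. At every point, the undamped step decreases $f$ by at least a constant times $\min\{\lambda,1/\beta\}^2$. For the method of [3] this is also sharp for every $\lambda\le1$. It follows that the number of iterations is bounded independently of the conditioning.

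Directions orthogonal to all previous gradient differences go back to Zoutendijk [13], and $n$-step quadratic convergence of restarted conjugate gradients was proved by Cohen [2]. Bounds free of the condition number are classical for Newton's method [9, 10]. For methods that use only gradients of self-concordant functions, Gao and Goldfarb [4] prove superlinear convergence of BFGS under strong convexity. Jin and Mokhtari [7] and Vladu [12] give explicit bounds, which assume stronger forms of self-concordance and depend on the quality of an initial matrix. Our hypothesis is ordinary self-concordance, and no such matrix occurs. On the other hand, each of our iterations costs up to $n$ gradients and $n$ scalar equations.

Among other level set methods, affine normal descent [11] is affine covariant but its formula needs third derivatives. The method of ellipcenters [1] uses two gradients per step and has a linear rate depending on $\kappa$.

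The logarithms in our upper bounds come from a dyadic decomposition of the kind used in the Rademacher–Menshov inequality. The lower bounds use the triangular part of a Hilbert matrix. Both devices are classical; see Kwapień and Pełczyński [8].

Section 2 describes the direction and proves the basic estimate. Section 3 gives the global decrease, and Section 4 gives the bias and the iteration bound. Section 5 constructs the examples that prove sharpness. Appendix A treats approximate points on the level set for plain gradients, and Appendix B proves the auxiliary estimates.

## 2 The search direction

We write $u\cdot v$ and $|v|$ for the Euclidean product and norm, $\|A\|$ for the operator norm, and $e_i$ for the canonical basis vectors. The letters $c,C$ denote positive absolute constants which may change from line to line. The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants. Put

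$$\|v\|_x=(v\cdot\nabla^2f(x)v)^{1/2},\qquad d_N=-\nabla^2f(x)^{-1}\nabla f(x),\qquad \lambda(x)=\|d_N\|_x .$$

**Definition 2.1:** In this paper, $f\in C^3(\Omega)$ is called self-concordant if its Hessian is positive definite, its level sets $L(x)=\{y\in\Omega:f(y)\le f(x)\}$ are compact, and $|\nabla^3f(x)[v,v,v]|\le2\|v\|_x^3$ for all $x,v$.

We assume this throughout, and denote the minimum by $f^*$. We use the following standard facts ([9], Section 5.1), in which $x,y\in\Omega$ and $\rho=\|y-x\|_x$.

The form $\nabla^3f(x)$ has trilinear norm at most $2$ with respect to $\|\cdot\|_x$. The open unit ball of this norm about $x$ lies in $\Omega$, and

$$(1-\rho)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-\rho)^{-2}\nabla^2f(x)\qquad(\rho<1).\tag{2.1}$$

For every $\rho$,

$$\|y-x\|_y\ge\frac{\rho}{1+\rho},\qquad f(y)-f(x)-\nabla f(x)\cdot(y-x)\ge\frac{\rho^2}{2(1+\rho)}.\tag{2.2}$$

Finally, $f(x)-f^*\le\lambda(x)^2$ whenever $\lambda(x)\le1/2$.

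**Algorithm 2.1:** Given $x$ with $\nabla f(x)\ne0$.

*Step 1:* Set $y^0=x$, $g^0=\nabla f(x)$, $\alpha_0=1$, $i=0$.

*Step 2:* Let $V_i$ be the orthogonal complement of $\{g^1-g^0,\dots,g^i-g^0\}$, and let $p^i$ be the orthogonal projection of $-g^0$ onto $V_i$. If $p^i=0$, set $j=i$ and $d=(y^j-x)/2$, and stop.

*Step 3:* Find $h_i>0$ such that $y^{i+1}=y^i+h_ip^i$ satisfies $f(y^{i+1})=f(x)$. Set $g^{i+1}=\alpha_{i+1}\nabla f(y^{i+1})$, increase $i$ by one, and go to Step 2. •

The *scaled rule*, which is the one in [3], takes

$$\alpha_i=\frac{-g^0\cdot(y^i-x)}{\nabla f(y^i)\cdot(y^i-x)}.$$

The *plain rule* takes $\alpha_i=1$.

Let $\kappa\in[1,\infty]$ be any upper bound for the condition number of $\nabla^2f(x)$. With $\Lambda$ and $m$ as in the Introduction, put

$$\beta_s=\sqrt m\,\min\{\Lambda,\log_2(2n/m)\},\qquad\beta_p=\min\{\Lambda,\log_2(2n)\}.$$

The inequality $(\log_2z)^2\le2z$, valid for $z\ge1$, gives

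$$1\le\beta_p\le2\beta_s,\qquad\sqrt m\le\beta_s\le\min\{2\sqrt n,\Lambda^{3/2}\}.\tag{2.3}$$

Unless a rule is specified, our statements hold for both, with $\beta=\beta_s$ or $\beta=\beta_p$ respectively. We write

$$\lambda=\lambda(x),\qquad\delta=\min\{\lambda,1/\beta\}.$$

### 2.1 The chords

Define

$$s_i=y^i-y^{i-1},\qquad t_i=-g^0\cdot(y^i-x),\qquad\tau_i=t_i-t_{i-1}.$$

For the scaled rule, everything in the next lemma except c) is in [3].

**Lemma 2.1:** Algorithm 2.1 is well defined, $\dim V_i=n-i$, and $j\le n$. Moreover:

a) $\tau_k>0$ and $(g^i-g^0)\cdot s_k=0$ for $0\le i<k\le j$.

b) $g^0$ belongs to the span of $g^1-g^0,\dots,g^j-g^0$.

c) $\tau_i/\|s_i\|_x\ge\kappa^{-1/2}(t_j-t_{i-1})/\|y^j-y^{i-1}\|_x$ for $1\le i\le j$.

**Proof.** Suppose $\alpha_i>0$ and $p^i\ne0$. Then $g^i\cdot p^i=g^0\cdot p^i=-|p^i|^2<0$. By compactness and strict convexity, $h_i$ exists and is unique, and $\tau_{i+1}>0$. In particular $y^{i+1}\ne x$. Strict convexity now gives $\alpha_{i+1}>0$ and $g^{i+1}\cdot p^i>0$. Hence $p^i\in V_i\setminus V_{i+1}$, and the dimension drops by one. Parts a) and b) follow from the definitions.

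For c), note that $p^{i-1}$ maximizes $-g^0\cdot v/|v|$ over the nonzero $v\in V_{i-1}$. Take $v=y^j-y^{i-1}$ and compare $|\cdot|$ with $\|\cdot\|_x$. ■

After running the algorithm, we make the substitution $y\mapsto\nabla^2f(x)^{1/2}(y-x)$, transform the gradients accordingly, and subtract $f(x)$. This preserves $\alpha_i$, $t_i$, the local norms and statements a)–c). The upper bounds use nothing else about the projections. We may therefore assume that $f$ is *normalized*:

$$x=0,\qquad f(0)=0,\qquad\nabla^2f(0)=I.$$

With $g=\nabla f(0)$, we then have $d_N=-g$ and $\lambda=|g|$. Put

$$D(y)=f(y)-g\cdot y,\qquad R(y)=\nabla D(y)-y.$$

On the ball $|y|\le1/2$, self-concordance and (2.1) give $\|\nabla^3f\|\le16$. On this ball, therefore,

$$D(y)\asymp|y|^2,\quad|R(y)|\le C|y|^2,\quad\|R'(y)\|\le C|y|,\quad\|R'(y)-R'(z)\|\le C|y-z|.\tag{2.4}$$

For the plain rule set $a\equiv0$. For the scaled rule set $a(0)=0$ and

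$$a(y)=\frac{\nabla D(y)\cdot y-2D(y)}{D(y)}.$$

The numerator vanishes to first order at $0$, and its Hessian is $\nabla^3f(y)[y]$. Its derivatives of order $k=0,1,2$ are thus $O(|y|^{3-k})$. The quotient rule gives

$$|a(y)|\le C|y|,\qquad|\nabla a(y)|\le C,\qquad\|\nabla^2a(y)\|\le C/|y|\qquad(0<|y|\le1/2).\tag{2.5}$$

Since $f(y^i)=0$, we have $D(y^i)=t_i$. Under either rule, $1/\alpha_i=1+a(y^i)$.

Let $r=\sqrt{t_j}$. The next lemma shows that $t_i$ measures squared distance along the whole sequence of points.

**Lemma 2.2:** If $r\le c$, then $|y^i|\le Cr$ for all $i$, and

$$t_k-t_i=\tfrac12(1+O(r))\,|y^k-y^i|^2\qquad(i<k),\tag{2.6}$$

$$\tau_i\ge(t_j-t_{i-1})/(2\kappa).\tag{2.7}$$

**Proof.** The first claim follows from (2.2) and $D(y^i)=t_i\le r^2$. Lemma 2.1 a) and $f(y^k)=f(y^i)$ give

$$t_k-t_i=-\alpha_i\nabla f(y^i)\cdot(y^k-y^i)=\tfrac12\alpha_i\,(y^k-y^i)\cdot\bar H(y^k-y^i),$$

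where $\bar H$ is the Hessian at an intermediate point. Since $\alpha_i=1+O(r)$ and $\|\bar H-I\|=O(r)$, this proves (2.6). Squaring Lemma 2.1 c) and using (2.6) on both sides gives (2.7). ■

### 2.2 Comparison with Newton's direction

For $1\le i\le j$ define

$$\ell_i=|s_i|,\quad u_i=\frac{s_i}{\ell_i},\quad\gamma_i=-g\cdot u_i,\quad E_i=\frac{R(y^i)-R(y^{i-1})}{\ell_i},\quad b_i=\frac{a(y^i)-a(y^{i-1})}{\ell_i}.$$

Let $U,E$ be the matrices with columns $u_i,E_i$, and let $\ell,\gamma,b$ be the corresponding vectors. Put $\sigma=\|U\|\ge1$. When $r\le c$, (2.6) gives

$$\gamma_i=\tfrac12(1+O(r))\ell_i,\qquad|\ell|\asymp r.\tag{2.8}$$

The vectors

$$w^i=(g^i-g^0)/\alpha_i=y^i+R(y^i)-a(y^i)g$$

have divided differences $(w^i-w^{i-1})/\ell_i$ equal to the columns of

$$W=U+E-gb^T.$$

Since $w^0=0$, the orthogonality relations of Lemma 2.1 a) are equivalent to

$$u_i\cdot u_k=-E_i\cdot u_k-b_i\gamma_k\qquad(i<k).\tag{2.9}$$

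The following estimates are proved in Appendix B.

**Lemma 2.3:** If $r\le c$, then

a) $\|E\|\le C\sigma\beta_pr$.

b) $\left|\sum_{i<k}\xi_i\xi_k\,E_i\cdot u_k\right|\le C\sigma^2\beta_pr$ for every unit vector $\xi\in\mathbb R^j$.

c) $|b|\le C\sigma\beta_s$ for the scaled rule, and $b=0$ for the plain rule.

**Theorem 2.1:** If $\beta r\le c$, then $r\asymp\lambda$ and $|d+g|\le C\beta r^2$.

**Proof.** The matrix $U^TU-I$ is symmetric with zero diagonal. By (2.8), (2.9) and Lemma 2.3,

$$\sigma^2-1\le\|U^TU-I\|\le C\sigma^2\beta_pr+2|b||\gamma|\le C\sigma^2\beta r.$$

For small $\beta r$ this forces $\sigma^2\le2$. Hence $\|U^TU-I\|$ and $\|E\|$ are at most $C\beta r$, and all singular values of $U$ and $U+E$ are at least $1/2$.

Since $d=U\ell/2$ and $U^Tg=-\gamma$,

$$U^T(d+g)=\tfrac12(U^TU-I)\ell+(\tfrac12\ell-\gamma).\tag{2.10}$$

The component of $d+g$ in the range of $U$ therefore has norm at most $C\beta r^2$.

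By Lemma 2.1 b), $g=W\xi$ for some $\xi\ne0$, that is, $(1+b\cdot\xi)g=(U+E)\xi$. The right side is nonzero. Thus $g=(U+E)\xi'$ for some $\xi'$, and $|\xi'|\le2\lambda$. The component of $d+g$ orthogonal to the range of $U$ is that of $E\xi'$. Consequently

$$|d+g|\le C\beta r(r+\lambda).\tag{2.11}$$

Now $|g|=\lambda$, and $|d|\asymp r$ by (2.6). For small $\beta r$, (2.11) gives first $\lambda\asymp r$ and then the stated bound. ■

Theorem 2.1 makes no assumption on $\lambda$. It shows that the algorithm cannot stop very near $x$ unless $x$ is already near the minimizer.

## 3 The general algorithm and global convergence

**Algorithm 3.1:** Given $x_0\in\Omega$, set $k=0$.

*Step 1:* If $\nabla f(x_k)=0$, stop.

*Step 2:* Compute $d_k$ at $x_k$ by Algorithm 2.1.

*Step 3:* Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and go to Step 1. •

The algorithm of [3] has a Wolfe line search in Step 3. That version is covered by Remark 4.1.

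**Theorem 3.1:** At every nonstationary point $x$,

$$\|d\|_x\ge c\delta,\qquad f(x)-f(x+d)\ge c\delta^2.$$

**Proof.** By Theorem 2.1, either $r\ge c/\beta$ or $r\asymp\lambda$. Thus $r\ge c\delta$. Let $\rho=|y^j|=2|d|$. If $\rho\le1/2$, then $r^2=D(y^j)\le C\rho^2$. Since $\delta\le1$, we get $\rho\ge c\delta$ in all cases.

The function $\varphi(h)=f(hy^j)$ vanishes at $0$ and $1$. By (2.2), $\varphi''(h)\ge\rho^2/(1+\rho)^2$ on $[0,1]$. Hence

$$-\varphi(1/2)\ge\frac{\rho^2}{8(1+\rho)^2}\ge c\delta^2.\qquad■$$

## 4 The bias and quadratic convergence

**Theorem 4.1:** If $0<\lambda\le c/\beta$, then

$$\|d-d_N\|_x\le C\beta\lambda^2,\qquad\lambda(x+d)\le C\beta\lambda^2.$$

**Proof.** With $\rho=|y^j|$, (2.2) gives $\rho^2/(2(1+\rho))\le t_j\le\lambda\rho$. For $\lambda\le1/4$ this implies $\rho\le4\lambda$ and $r\le2\lambda$. Theorem 2.1 therefore applies and proves the first bound.

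For the second, $\nabla f(d)=g+d+R(d)$, and $\lambda(d)\le2|\nabla f(d)|$ by (2.1). Now use (2.4). ■

**Theorem 4.2:** Let $\kappa\in[1,\infty]$ bound the condition number of the Hessian on $L(x_0)$, and let $0<\epsilon\le1/2$. Every iterate of Algorithm 3.1 with

$$k\ge C\beta^2\,(f(x_0)-f^*)+\log_2\log_2(1/\epsilon)$$

satisfies $f(x_k)-f^*\le\epsilon$. Whatever the conditioning, $\beta^2\le4n$ for the scaled rule and $\beta^2\le\log_2^2(2n)$ for the plain rule.

**Proof.** Choose $C_1\ge1$ so large that $C_1\beta\lambda\le1/2$ implies $\lambda(x+d)\le C_1\beta\lambda^2$. While $C_1\beta\lambda(x_k)>1/2$, Theorem 3.1 gives a decrease of at least $c/\beta^2$. The first index $k_1$ at which this inequality fails is therefore at most $C\beta^2(f(x_0)-f^*)$.

From then on, $C_1\beta\lambda(x_{k_1+l})\le2^{-2^l}$. The result follows from $f-f^*\le\lambda^2$. ■

**Corollary 4.1:** Let $F=\phi\circ f$, where $f$ is self-concordant and $\phi'>0$. Algorithm 3.1, applied to the quasiconvex function $F$, produces the iterates of Theorem 4.2 without knowledge of $\phi$.

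**Proof.** All gradients used in one iteration are taken on one level surface. Passing from $f$ to $F$ multiplies them by the same positive number, so the points $y^i$ do not change. ■

**Remark 4.1:** Suppose the step length $h$ is chosen by the usual Wolfe conditions, with parameters $0<m_1<1/2$ and $m_1<m_2<1$, and $h=1$ is tried first. Then Theorem 4.2 still holds, with constants depending on $m_1,m_2$.

Indeed, by (2.2) and Theorem 3.1, the slope $S=-g\cdot d/|d|=t_j/|y^j|$ is at least $c\delta$. The curvature condition and (2.1) give $h|d|\ge\min\{1/2,(1-m_2)S/4\}$. The decrease is at least $m_1h|d|S$, hence at least a constant times $\delta^2$.

For small $\lambda$ we have $-g\cdot d=(1+O(\lambda))|d|^2$. Hence $f(d)=\frac12(1+O(\lambda))\,g\cdot d$ and $\nabla f(d)\cdot d=O(\lambda)|d|^2$, so the unit step is accepted.

## 5 Sharpness of the bounds

**Theorem 5.1:** Consider the scaled rule. For every $n\ge1$, $\kappa\in[1,\infty]$ and $\lambda\in(0,1]$, there are a self-concordant function of $n$ variables and a point $x$, with decrement $\lambda$ and Hessian condition number at most $\kappa$, such that

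$$\|d-d_N\|_x\ge c\beta_s\lambda\delta,\qquad\lambda(x+d)\ge c\beta_s\lambda\delta,$$

$$\|d\|_x\le C\delta,\qquad f(x)-\min_hf(x+hd)\le C\delta^2.$$

Since $\beta_s\lambda\delta=\min\{\beta_s\lambda^2,\lambda\}$, both Theorem 3.1 and Theorem 4.1 are sharp for this rule. Even an exact line search does not improve the worst-case decrease.

**Theorem 5.2:** Consider the plain rule. For every $n\ge1$ and $\kappa\in[1,\infty]$, there are self-concordant functions of $n$ variables and points $x$, with Hessian condition number at most $\kappa$ and arbitrarily small $\lambda>0$, such that $\|d-d_N\|_x\ge c\beta_p\lambda^2$.

It suffices to construct examples in dimension at most $n$. Further variables $z$ can be added through a term $\nu|z|^2/2$, where $\nu$ is an eigenvalue of $\nabla^2f(x)$. Started at $z=0$, the algorithm never changes these variables.

### 5.1 Prescribing the points on the level surface

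Let $f$ be a normalized function on $\mathbb R^N$. A *chain* is a sequence $0=y^0,y^1,\dots,y^N$ on the surface $f=0$ whose chords are linearly independent and satisfy Lemma 2.1 a). Here $g^i$ is given by the rule in use. We keep the notation of Section 2.

The first lemma shows that the algorithm follows any given chain in suitable coordinates.

**Lemma 5.1:** For every chain there is an invertible matrix $B$ such that Algorithm 2.1, applied to $f\circ B$ at $0$, generates exactly the points $B^{-1}y^i$, and

$$\operatorname{cond}(B)\le2N^2\operatorname{cond}(U)\,\frac{\max_i\gamma_i}{\min_i\gamma_i}.$$

**Proof.** Put $\mathbf 1_i=e_i+\dots+e_N$, and define $B$ by $B\mathbf 1_i=(N-i+1)u_i/\gamma_i$. The matrix with columns $\mathbf 1_i$ has norm at most $N$, and its inverse has norm at most $2$. This gives the bound on $\operatorname{cond}(B)$.

We have $-B^Tg\cdot\mathbf 1_i=N-i+1$ for all $i$, so $-B^Tg=\mathbf 1_1$. Suppose the algorithm has generated $B^{-1}y^l$ for $l\le i<N$. Its vectors $g^l$ are then $B^Tg^l$.

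By the orthogonality relations of the chain, $V_i$ contains $\mathbf 1_{i+1},\dots,\mathbf 1_N$. Its dimension is $N-i$, so it is spanned by $e_{i+1},\dots,e_N$. Hence $p^i=\mathbf 1_{i+1}$, which is a positive multiple of $B^{-1}s_{i+1}$. The next point is therefore $B^{-1}y^{i+1}$. ■

The Hessian of $f\circ B$ at $0$ has condition number $\operatorname{cond}(B)^2$. All other quantities in Theorems 5.1 and 5.2 can be computed from $f$ and the chain.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a cubic form $P$ on $\mathbb R^N$ with $|P(y)|\le c_0|y|^3$, put

$$D(y)=\tfrac12|y|^2+\chi(|y|^2)P(y).$$

By polarization, we can fix an absolute $c_0>0$ such that, everywhere,

$$\tfrac12I\preceq\nabla^2D\preceq2I,\qquad\|\nabla^3D\|\le\tfrac12.\tag{5.1}$$

Then $D(y)+g\cdot y$ is self-concordant and normalized for every $g$.

**Lemma 5.2:** Let $\ell_1,\dots,\ell_N>0$ satisfy $\varepsilon:=|\ell|\le c/N$. Under either rule there is a vector $g$ such that $f(y)=D(y)+g\cdot y$ has a chain with chord lengths $\ell_i$, and

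$$\|U-I\|\le CN\varepsilon,\qquad\gamma_i\asymp\ell_i,\qquad|g|\asymp\varepsilon,\qquad|\tfrac12y^N+g|\le CN\varepsilon^2.$$

**Proof.** Let $\mathcal K$ be the compact convex set of symmetric matrices $\Gamma$ with unit diagonal and $\|\Gamma-I\|\le1/2$. For $\Gamma\in\mathcal K$, the matrix $U=\Gamma^{1/2}$ has unit columns $u_i$. Put

$$y^i=\sum_{l\le i}\ell_lu_l,\qquad\gamma_i=\frac{D(y^i)-D(y^{i-1})}{\ell_i},$$

and define $E_i,b_i$ from $D$ as in Section 2. Then $|y^i|\le2\varepsilon$. By (2.4) and (2.5), $E_i$ and $\gamma_i$ are $O(\varepsilon)$, and $b_i=O(1)$.

Let $\Gamma'$ be the symmetric matrix with unit diagonal and entries $\Gamma'_{ik}=-E_i\cdot u_k-b_i\gamma_k$ for $i<k$. It depends continuously on $\Gamma$, and $\|\Gamma'-I\|\le CN\varepsilon\le1/2$. Brouwer's theorem gives a fixed point, at which $\|U-I\|\le CN\varepsilon$.

Set $g=-U^{-T}\gamma$. Then $f(y^i)=0$ for all $i$, and (2.9) holds. The computation proving (2.6) gives $\gamma_i=\frac12(1+O(\varepsilon))\ell_i>0$. Thus the points form a chain and $|g|\asymp\varepsilon$. The last estimate follows from (2.10). ■

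We shall build $P$ from the following quadratic form on $\mathbb R^q$:

$$Q(z)=\sum_{k\ne l}\frac{(-1)^kz_kz_l}{k-l}.$$

Hilbert's inequality $|\sum_{k\ne l}x_kz_l/(k-l)|\le\pi|x||z|$ (see [6]) gives $|Q(z)|\le\pi|z|^2$. On the other hand, the numbers $Q_k=Q(e_1+\dots+e_k)$, with $Q_0=0$, satisfy

$$|Q_k-Q_{k-1}|=2\sum_{l<k,\ l\text{ odd}}\frac1l\ge\ln k.\tag{5.2}$$

### 5.2 The examples

**Proof of Theorem 5.1.** Write $\beta=\beta_s$. We choose absolute constants in this order: $q_0$ large, $K\ge\max\{16,4q_0\}$, $c_1$ small, and $m_0$ large. Steps 1–4 assume $m\ge m_0$.

*Step 1: the function.* Put

$$M=\lfloor m/K\rfloor,\qquad q=\left\lfloor\min\{n/(4M),\,2^{\Lambda/40}\}\right\rfloor,\qquad N=M(q+1).$$

Then

$$q\ge q_0,\qquad N\le n/2,\qquad\sqrt M\ln q\ge c\beta.$$

Split $y\in\mathbb R^N$ into consecutive blocks $(\omega_\mu,z_\mu)\in\mathbb R\times\mathbb R^q$, for $\mu=1,\dots,M$. Define

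$$P(y)=\frac{c_0}{\pi}\sum_{\mu=1}^M\omega_\mu Q(z_\mu),$$

so that $|P(y)|\le c_0|y|^3$. In block $\mu$ prescribe the chord lengths

$$\rho_\mu,\ \rho_\mu/\sqrt q,\ \dots,\ \rho_\mu/\sqrt q,\qquad\rho_\mu=2^\mu\rho_0.$$

Choose $\rho_0$ so that $\varepsilon=|\ell|=c_1\lambda/N^2$. Let $f$, $g$ and the chain be given by Lemma 5.2.

*Step 2: the vector $b$ is large.* Put $\bar y^i=\sum_{l\le i}\ell_le_l$, so that $y^i=U\bar y^i$. Near the origin,

$$a(y)=P(y)/D(y)=2P(y)/|y|^2+O(|y|^2).$$

The function $a$ is Lipschitz by (2.5), and $N\varepsilon\le1/q$. Hence

$$a(y^i)=2P(\bar y^i)/|\bar y^i|^2+O(|\bar y^i|/q).$$

Let $i$ be the index of the $k$th coordinate of $z_\mu$. The numbers $|\bar y^{i-1}|^2$ and $|\bar y^i|^2$ lie in $[\rho_\mu^2,3\rho_\mu^2]$ and differ by $\rho_\mu^2/q$. By (5.2),

$$|P(\bar y^i)-P(\bar y^{i-1})|\ge c\rho_\mu^3(\ln k)/q.$$

It follows that $|b_i|\ge(c\ln k-C)/\sqrt q$, with constants independent of $q_0,K,c_1,m_0$. For large $q_0$, summing the squares over $k\ge q/2$ and over all blocks gives

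$$c\beta\le c'\sqrt M\ln q\le|b|\le C\sqrt N.\tag{5.3}$$

The last inequality comes from (2.5).

*Step 3: the last chord.* Put $\zeta=(\lambda^2-|g|^2)^{1/2}\in[\lambda/2,\lambda]$. On $\mathbb R^{N+1}$ define

$$\hat f(y,z)=f(y)-\zeta z+z^2/2.$$

This function is normalized and satisfies the bounds (5.1). Its gradient at $0$ is $\hat g=(g,-\zeta)$, which has norm $\lambda$.

At the points $(y^i,0)$ the coefficients $\alpha_i$ are unchanged, and $w^i$ becomes $(w^i,\zeta a(y^i))$. By Lemma 5.2, $\|W-I\|\le CN\varepsilon\le1/2$. Define

$$v=W^{-T}b,\qquad p=(-\zeta v,1),\qquad u_{N+1}=p/|p|.$$

Then $|v|\asymp|b|$, and $p$ is orthogonal to every $(w^i,\zeta a(y^i))$. Since $|g||v|\le1/2$,

$$\gamma_{N+1}=-\hat g\cdot u_{N+1}=\frac{\zeta(1+g\cdot v)}{|p|}\asymp\frac{\lambda}{\sqrt{1+\lambda^2|b|^2}}.$$

By (5.3), $c\lambda/\sqrt N\le\gamma_{N+1}\le C\delta$.

The derivative of $\hat f$ at $(y^N,0)$ along $u_{N+1}$ is $-\gamma_{N+1}/\alpha_N$. By (5.1), this ray meets the level surface again at a distance $\ell_{N+1}\asymp\gamma_{N+1}$. This completes a chain for $\hat f$. Its direction satisfies

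$$|d|\le C(\varepsilon+\ell_{N+1})\le C\delta.$$

Since $\hat f(0)=\hat f(2d)=0$ and $\nabla^2\hat f\preceq2I$, we also have $\min_h\hat f(hd)\ge-|d|^2$. These are the last two assertions of the theorem.

For the first assertion, write

$$d+\hat g=(\tfrac12y^N+g,\,0)+(\tfrac12\ell_{N+1}u_{N+1}-\zeta e_{N+1}).$$

The norm of the second term is at least the distance from $\zeta e_{N+1}$ to the line $\mathbb Rp$, which is

$$\frac{\zeta^2|v|}{\sqrt{1+\zeta^2|v|^2}}\ge c\beta\lambda\delta.$$

The norm of the first term is at most $CN\varepsilon^2\le Cc_1^2\lambda^2\le Cc_1^2\beta\lambda\delta$. For small $c_1$ we obtain $|d+\hat g|\ge c\beta\lambda\delta$.

Finally, (5.1) gives

$$\sqrt2\,\lambda(d)\ge|\nabla\hat f(d)|\ge|d+\hat g|-|d|^2\ge(c\beta-C)\lambda\delta.$$

Since $\beta\ge\sqrt{m_0}$, the second assertion follows for large $m_0$.

*Step 4: the condition number.* The matrix of unit chords of the completed chain is

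$$\begin{pmatrix}U&-\zeta v/|p|\\0&1/|p|\end{pmatrix}.$$

Its condition number is at most $C|p|\le C\sqrt N$. All the $\gamma_i$ lie between $c\lambda2^{-M}N^{-5/2}$ and $C\lambda$. By Lemma 5.1, the algorithm follows this chain in coordinates where the Hessian has condition number at most $C4^MN^{10}$.

If $\kappa=\infty$, there is nothing to check. Otherwise $M\le\Lambda/16$ and $N\le2\Lambda\,2^{\Lambda/40}$, so

$$\log_2(C4^MN^{10})\le C+\Lambda/8+10\log_2(2\Lambda)+\Lambda/4\le\Lambda-1=\log_2\kappa,$$

because $\Lambda\ge m_0$.

*Step 5: the case $m<m_0$.* By (2.3), $\beta$ is now bounded, so $\delta\asymp\lambda$. Take $x=0$ and the function of one variable

$$f(y)=-\lambda y-y-\ln(1-y),\qquad y<1.$$

Here $d_N=\lambda$ and $0<d<1/2$. The equation $f(2d)=0$ reads

$$\lambda=\sum_{k\ge1}\frac{(2d)^k}{k+1}.$$

It implies $\lambda/4\le d\le\lambda$ and $d_N-d\ge d^2$. It also gives

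$$\lambda(d)=(1-d)\Big(\lambda-\sum_{k\ge1}d^k\Big)\ge d^2/6.$$

Since $f''\ge1$ on $[0,1)$, we have $f^*\ge-\lambda^2/2$. All four assertions follow. ■

**Proof of Theorem 5.2.** Let $N=\lfloor\min\{n,\kappa^{1/6}\}\rfloor$. If $N$ is below a large absolute constant, then $\beta_p$ is bounded. The example of Step 5 applies, since the two rules give the same direction in one variable.

Otherwise put $q=N-1$ and write $y=(z,\omega)\in\mathbb R^q\times\mathbb R$. Apply Lemma 5.2 with

$$P(y)=\frac{c_0}{\pi}\,\omega Q(z),\qquad\ell=(\rho/\sqrt q,\dots,\rho/\sqrt q,\rho).$$

We let $\rho\to0$ with $q$ fixed. Then $\lambda\asymp\rho$, and Lemma 5.1 gives a Hessian condition number at most $CN^5\le\kappa$.

The chain satisfies

$$(y^i+\nabla P(y^i))\cdot(y^N-y^i)=0,\qquad g\cdot y^i=-\tfrac12|y^i|^2-P(y^i).$$

Using $\nabla P(y)\cdot y=3P(y)$ and $U\to I$, we get for $0\le i\le q$

$$y^i\cdot(y^N+2g)=P(y^i)-\nabla P(y^i)\cdot y^N=-\frac{c_0\rho^3}{\pi q}Q_i+o(\rho^3).$$

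Taking differences and using (5.2),

$$|u_i\cdot(d+g)|\ge c\rho^2(\ln i)/\sqrt q-o(\rho^2).$$

Since $\|U\|\le2$, summing the squares gives $|d+g|\ge c\rho^2\ln q$ for small $\rho$. As $\ln q\asymp\beta_p$, the theorem follows. ■

## 6 Conclusions

For self-concordant functions and exact chords, ill conditioning has only a bounded effect on the biased Newton direction in each dimension. The worst-case bias constant grows like $\log^{3/2}\kappa$ in large dimension and saturates at order $\sqrt n$.

The examples trace the factor $\sqrt n$ to the coefficients $\alpha_i$, which contribute a new error at each dyadic distance from the starting point. Scaling makes the direction depend only on the point and its level set. Omitting it keeps the invariance under increasing transformations of $f$ and reduces the worst case to order $\log n$.

Our lower bounds concern a single step. We do not claim that the iteration count of Theorem 4.2 is optimal, and we have not studied rounding errors.

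## A Approximate points on the level set

For the plain rule, Step 3 of Algorithm 2.1 may accept any positive step for which the new point $y^i$ satisfies

$$0\le f(y^{i-1})-f(y^i)\le\eta\,\tau_i.\tag{A.1}$$

The right inequality is of the type used in the Appendix of [3]. The test involves only computed quantities.

**Theorem A.1:** For the plain rule with (A.1) and $0\le\eta\le c$, Theorem 3.1 remains true. Theorem 4.1 holds with $C(\beta_p\lambda+\eta)\lambda$ in place of $C\beta_p\lambda^2$.

**Proof.** Lemma 2.1 still holds, because strict convexity gives

$$(g^{i+1}-g^0)\cdot p^i=(g^{i+1}-g^i)\cdot p^i>0.$$

Summing (A.1) gives $0\le f(y^i)-f(y^k)\le\eta(t_k-t_i)$ for $i<k$. In particular, $(1-\eta)t_i\le D(y^i)\le t_i$.

The identity in the proof of Lemma 2.2 becomes

$$t_k-t_i+f(y^k)-f(y^i)=\tfrac12(y^k-y^i)\cdot\bar H(y^k-y^i).$$

Thus (2.6) and (2.8) hold with $O(r+\eta)$ in place of $O(r)$. Relations (2.7) and (2.9) and Lemma 2.3 are unchanged. The term $\ell/2-\gamma$ in (2.10) adds $C\eta r$ to (2.11), and for small $\eta$ we still obtain $r\asymp\lambda$.

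The proofs of Theorems 3.1 and 4.1 now apply, using $D(y^j)\le t_j\le2D(y^j)$ and $\varphi(1)\le0$. ■

## B Proof of Lemma 2.3

Assume $r\le c$, so that Lemma 2.2 applies. An *interval* is a nonempty set of consecutive indices in $\{1,\dots,j\}$. We write $\xi_I$ for the restriction of a vector $\xi$ to $I$.

**Lemma B.1:** Let $J$ be an interval and $\theta=\max_{i\in J}t_i$. Let $A_i$, $i\in J$, be elements of a normed space satisfying

$$\|A_i\|\le K,\qquad\|A_i-A_k\|\le K\,(|t_i-t_k|/\theta)^{1/2}.$$

Let $\xi\in\mathbb R^J$ be a unit vector. Let $\phi_i$ be linear functionals such that $\|\sum_{i\in I}\phi_i\|\le|\xi_I|$ for every interval $I\subset J$. Then

$$\Big|\sum_{i\in J}\phi_i(A_i)\Big|\le CK\log_2(2z),\qquad z=\min\{|J|,\kappa\}.$$

**Proof.** For $\nu\ge0$, divide $(0,\theta]$ into $2^\nu$ equal pieces, open on the left. Grouping the indices by the piece containing $t_i$ partitions $J$ into $N_\nu$ intervals. These partitions are nested, and they eventually consist of single indices.

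By (2.7), $\theta-t_i\le(1-1/(2\kappa))^i\theta$ for $i\in J$. All indices $i>2\kappa\nu$ therefore belong to the last piece. Hence

$$N_\nu\le\min\{2^\nu,\,2z(\nu+1)\}.$$

To each interval $I$ of level $\nu$ attach the element $A_{\min I}$. For $\nu\ge1$, let $\Delta_{\nu,I}$ be this element minus the one attached to the parent interval. Put $\Delta_{0,J}=A_{\min J}$. Then $\|\Delta_{\nu,I}\|\le K2^{(1-\nu)/2}$, and $A_i$ is the sum of the $\Delta_{\nu,I}$ with $i\in I$.

At each level, the Cauchy–Schwarz inequality gives $\sum_I|\xi_I|\le\sqrt{N_\nu}$. Consequently

$$\Big|\sum_{i\in J}\phi_i(A_i)\Big|\le\sum_{\nu\ge0}K2^{(1-\nu)/2}\sqrt{N_\nu}\le CK\sum_{\nu\ge0}\min\{1,\sqrt z\,2^{-\nu/4}\}\le CK\log_2(2z).\qquad■$$

**Proof of Lemma 2.3 a).** Take $J=\{1,\dots,j\}$ and the symmetric matrices $A_i=R'(y^i)$. By (2.4) and (2.6), they satisfy the hypothesis of Lemma B.1 with $K=Cr$. Moreover,

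$$E_i=A_iu_i+E_i',\qquad|E_i'|\le C\ell_i,\qquad\sum_i|E_i'|^2\le Cr^2.\tag{B.1}$$

For unit vectors $v$ and $\xi$, apply Lemma B.1 to $\phi_i(A)=\xi_i\,v\cdot Au_i/\sigma$. It gives

$$\Big|v\cdot\sum_i\xi_iA_iu_i\Big|\le C\sigma\beta_pr.$$

The terms $E_i'$ contribute at most $Cr$. ■

**Proof of Lemma 2.3 b).** Put $v_i=\sum_{k>i}\xi_ku_k$, so that $|v_i|\le\sigma$. The sum to be estimated is $\sum_i\xi_iE_i\cdot v_i$. By (B.1), the terms $E_i'$ contribute at most $C\sigma r$.

Since $A_i$ is symmetric and $v_{i-1}=v_i+\xi_iu_i$,

$$2\xi_i\,A_iu_i\cdot v_i=(v_{i-1}\cdot A_iv_{i-1}-v_i\cdot A_iv_i)-\xi_i^2\,u_i\cdot A_iu_i.$$

The last terms sum to $O(r)$. For the others, define on symmetric matrices

$$\phi_i(A)=\frac{v_{i-1}\cdot Av_{i-1}-v_i\cdot Av_i}{2\sigma^2}.$$

Over an interval $I=\{l+1,\dots,k\}$ the sum telescopes:

$$\Big|\sum_{i\in I}\phi_i(A)\Big|=\frac{|(v_l-v_k)\cdot A(v_l+v_k)|}{2\sigma^2}\le\|A\|\,|\xi_I|.$$

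Lemma B.1 now gives the bound $C\sigma^2\beta_pr$. ■

**Proof of Lemma 2.3 c).** Only the scaled rule needs proof. For nonzero $y,z$ in the ball of radius $1/2$,

$$|\nabla a(z)-\nabla a(y)|\le C\frac{|z-y|}{|y|},\qquad|a(z)-a(y)-\nabla a(y)\cdot(z-y)|\le C\frac{|z-y|^2}{|y|}.\tag{B.2}$$

If $|z-y|\le|y|/2$, these follow from the bound on $\nabla^2a$ in (2.5). Otherwise they follow from the bound on $\nabla a$. The second inequality also holds for $z=0$. Thus

$$b_i=\nabla a(y^i)\cdot u_i+O(\ell_i/|y^i|).$$

Partition the indices into the nonempty sets

$$J=\{i:2^{-\mu-1}t_j<t_i\le2^{-\mu}t_j\},\qquad\mu=0,1,\dots$$

By (2.7), $t_1\ge t_j/(2\kappa)$. There are therefore at most $\min\{n,\Lambda+1\}\le2m$ such sets.

On each of them $|y^i|^2\asymp\theta=\max_{i\in J}t_i$. Hence

$$\sum_{i\in J}\frac{\ell_i^2}{|y^i|^2}\le\frac C\theta\sum_{i\in J}\tau_i\le C.$$

By (2.5), (2.6) and (B.2), the vectors $A_i=\nabla a(y^i)$ satisfy the hypothesis of Lemma B.1 on $J$ with $K=C$. Taking $\phi_i(A)=\xi_i\,A\cdot u_i/\sigma$ gives

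$$|b_J|\le C\sigma\min\{\Lambda,\log_2(2|J|)\}.$$

The first entry of the minimum yields $|b|^2\le C\sigma^2m\Lambda^2$. For the second, use

$$\log_2(2|J|)\le\log_2(2n/m)+(2m|J|/n)^{1/2}.$$

Since there are at most $2m$ sets and $\sum_J|J|\le n$, this yields $|b|^2\le C\sigma^2m\log_2^2(2n/m)$. The two bounds together give $|b|\le C\sigma\beta_s$. ■

## References

[1] BELLO-CRUZ, Y., "The method of ellipcenters for strongly convex functions", arXiv:2604.21132, 2026.

[2] COHEN, A.I., "Rate of convergence of several conjugate gradient algorithms", *SIAM J. Numer. Anal.*, 9 (1972), 248–259.

[3] ECHEBEST, N., M.T. GUARDARUCCI, H. SCOLNIK and M.C. VACCHINO, "Cutting planes and a biased Newton direction for minimizing quasiconvex functions".

[4] GAO, W. and D. GOLDFARB, "Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions", arXiv:1612.06965, 2016.

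[5] GAUDIOSO, M. and M.F. MONACO, "The Newton direction and the cutting plane", *European Journal of Operational Research*, 73 (1994), 172–174.

[6] HARDY, G.H., J.E. LITTLEWOOD and G. PÓLYA, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[7] JIN, Q. and A. MOKHTARI, "Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance", arXiv:2507.00361, 2025.

[8] KWAPIEŃ, S. and A. PEŁCZYŃSKI, "The main triangle projection in matrix spaces and its applications", *Studia Math.*, 34 (1970), 43–68.

[9] NESTEROV, Yu., *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[10] NESTEROV, Yu. and A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[11] NIU, Y.-S., A. SHESHMANI and S.-T. YAU, "Yau's affine normal descent: algorithmic framework and convergence analysis", arXiv:2603.28448, 2026.

[12] VLADU, A., "Interior point methods with a gradient oracle", arXiv:2304.04550, 2023.

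[13] ZOUTENDIJK, G., *Methods of Feasible Directions*, Elsevier, 1960.
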